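# THE DUALITY GAP OF MULTIOBJECTIVE FRACTIONAL VARIATIONAL PROBLEMS WITHOUT INVEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study variational problems with $p$ fractional objectives on an interval of length $T$, with no convexity or invexity assumption on the integrands. Suppose that the numerators and denominators satisfy $0\le f^i\le g^i$ and $1\le g^i\le\rho$, and that any two feasible curves can be joined in unit time. We prove that the Lagrangian duality gap is at most $2(p-1)\rho/T$, and that this constant is best possible as $T\to\infty$. For fixed $\rho$ and large $T$, we determine the order of the largest gap uniformly in $p\ge2$. It changes form at $p\approx T^{2/3}$. For autonomous problems with a speed limit in a convex subset of $\mathbb R^n$, the gap is $O(p^{1-1/n}/T)$, and this order is also sharp as $T\to\infty$.

## 1. Introduction

Duality theory for multiobjective fractional variational problems usually rests on generalized convexity. The paper [1] uses the parametric integrands $f-vg$, which go back to Dinkelbach [5], to obtain weak, strong and converse duality under generalized invexity. Such hypotheses are hard to verify, and they give no information when they fail. One would like to know how much duality is lost without them.

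For separable programs, Aubin and Ekeland [2] answered this question with the Shapley–Folkman lemma; see also [17]. Their argument does not apply directly here, because consecutive pieces of a curve must fit together. For autonomous controllable systems, the sets of long-run averages converge to a convex set ([7], [8]). Burago's curve cutting lemma [3] gives errors of order $1/T$ for periodic metrics and in periodic homogenization [16].

The closest tool for our purpose is the theorem of Stromquist and Woodall [15], which mixes two vector-valued functions with a bounded number of switches. Repeated application gives $O(p\log p)$ switches for a general mixture of $\mathbb R^p$-valued functions, as in the work of Segal-Halevi [13] on fair division.

In this paper, we determine the largest possible duality gap $G_\rho(p,T)$ among problems satisfying the boundedness and joining hypotheses (H1) and (H2) below. We prove that
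$$G_\rho(p,T)\le \frac{2(p-1)\rho}{T},\qquad \lim_{T\to\infty}T\,G_\rho(p,T)=2(p-1)\rho .$$
For all $p\ge2$ and all $T$ beyond an absolute constant, we show that $G_\rho(p,T)$ agrees, up to factors depending only on $\rho$, with
$$H(p,T)=\min\left\{1,\ \frac pT,\ \Big(\frac{\log(e+p\,T^{-2/3})}{T}\Big)^{1/3}\right\}.$$
Thus, for fixed $\rho$ and $T\to\infty$, the largest gap tends to zero exactly when $\log p=o(T)$. We also treat a class of autonomous problems and a class of unconstrained coercive problems.

The main tool is Lemma 2, which realizes a mixture of any number of $\mathbb R^d$-valued functions with fewer than $2d$ switches. Repeated halving already appears in [15] and [12]. The additional idea is to halve a whole family with a single application of the Hobby–Rice theorem, while also halving the cost of the earlier switches.

## 2. Notations and Preliminaries

For vectors, $y\leqq z$ and $y<z$ are understood coordinatewise, and $\mathbf 1=(1,\dots,1)$. Let $I=[0,T]$ with $T\ge1$. Integrals are over $I$ unless otherwise indicated. Let $f,g:I\times\mathbb R^n\times\mathbb R^n\to\mathbb R^p$ and $h:I\times\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be continuous. Curves are continuous and piecewise $C^1$.

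The primal problem is
$$\text{(FVP)}\qquad\text{Minimize }\ \Phi(x)=\left(\frac{\int f^i(t,x,\dot x)\,dt}{\int g^i(t,x,\dot x)\,dt}\right)_{i=1}^p$$
$$\text{subject to }\ x(0)=\alpha,\quad x(T)=\beta,\quad h(t,x,\dot x)\leqq0 .$$
Its feasible set $X$ is assumed nonempty. Except in Theorem 4, we make the following assumptions.

**(H1)** $0\le f^i\le g^i$ and $1\le g^i\le\rho$ for every $i$, wherever $h\leqq0$.

**(H2)** For all $x,y\in X$ and $s\in[0,T-1]$, some $z\in X$ equals $x$ on $[0,s]$ and $y$ on $[s+1,T]$.

The normalizations only fix the units. If $0\le f^i\le Mg^i$, $\gamma\le g^i\le\rho\gamma$, and the joining time is $\ell\le T$, the main bound becomes $2(p-1)M\rho\ell/T$. The joining property holds, for instance, for motion with bounded speed in a region where any two points are connected by a piecewise smooth path of bounded length. Nonconvex obstacles are allowed.

**Definition 1.** A curve $x^*\in X$ is *efficient* if no $x\in X$ satisfies $\Phi(x)\leqq\Phi(x^*)$ and $\Phi(x)\ne\Phi(x^*)$. For maximization problems the inequality is reversed.

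For $v\in\mathbb R^p$, put
$$A(x,v)=\Big(\int (f^i-v_ig^i)(t,x,\dot x)\,dt\Big)_{i=1}^p .$$
The Lagrangian dual is
$$\text{(LD)}\qquad \text{Maximize } v\quad\text{subject to }\ \tau>0,\quad \tau^TA(x,v)\ge0\ \text{ for all }x\in X .$$
Let $V$ be the set of $v$ that are feasible for some $\tau$. If $v\in V$ and $v'\leqq v$, then $v'\in V$.

**Remark 1.** The proof of [1, Theorem 2] uses invexity to exclude $\tau^TA(x,v)<0$. Under its hypotheses, every feasible point $(u,\tau,\mu,v)$ of the Mond–Weir dual therefore gives a feasible point of (LD). Conversely, let $(\tau,v)$ be feasible for (LD). If $u$ minimizes $\tau^TA(\cdot,v)$ on $X$ with a piecewise smooth Kuhn–Tucker multiplier $\mu$, then $(u,\tau,\mu,v)$ is feasible for the Mond–Weir dual.

**Definition 2.** For $r\in\mathbb R^p$, let
$$P(r)=\inf_{x\in X}\max_i\,(\Phi_i(x)-r_i),\qquad D(r)=\sup\{s:r+s\mathbf 1\in V\}.$$
The *duality gap* is $\Gamma=\sup_r\,(P(r)-D(r))$. We write $G_\rho(p,T)$ for the supremum of $\Gamma$ over all problems satisfying (H1) and (H2), with $n$ and $m$ arbitrary.

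Thus $\Gamma$ is the largest distance, in the direction $\mathbf 1$, between the primal and dual frontiers.

**Definition 3.** We call (FVP) *autonomous* if $f$ and $g$ do not depend on $t$ and the pointwise constraints are $x\in\Omega$, $|\dot x|\le1$, where $\Omega\subset\mathbb R^n$ is compact, convex and of diameter at most $1$. We write $G^{\rm aut}_\rho(n,p,T)$ for the supremum of $\Gamma$ over such problems satisfying (H1).

Autonomous problems satisfy (H2), since curves can be joined by segments.

**Lemma 1.** (i) *If a convex combination of the vectors $A(x,r+s\mathbf 1)$, $x\in X$, is $\leqq0$, then $D(r)\le s$.*

(ii) *If $s>D(r)$, there are $v\in[0,1]^p$ with $v\leqq r+s\mathbf 1$ and curves $x_1,\dots,x_{2^L}\in X$, not necessarily distinct, such that $\sum_jA(x_j,v)\leqq0$.*

*Proof.* (i) For $s'>s$, the same combination of the vectors $A(x,r+s'\mathbf 1)$ is strictly negative. Hence $r+s'\mathbf 1\notin V$.

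(ii) Suppose that the convex hull of the vectors $A(x,r+s\mathbf 1)$ misses the open negative orthant. By separation, some $\tau\geqq0$ with $\sum\tau_i=1$ satisfies $\tau^TA(x,r+s\mathbf 1)\ge0$ on $X$. For $s'<s$ we then have
$$\tau^TA(x,r+s'\mathbf 1)\ge(s-s')T\qquad(x\in X).$$
These vectors are bounded, so $\tau$ can be made strictly positive while the left side stays nonnegative. This gives $D(r)\ge s$, a contradiction.

Hence some convex combination is strictly negative. We may take its weights dyadic, and then equal by repeating curves. Since $f\geqq0$, we have $r_i+s>0$ for all $i$. Put $v_i=\min\{r_i+s,1\}$. If $v_i=1$, then $A_i(x,v)\le0$ for all $x$, so the required inequality holds in every coordinate. ∎

A *switching rule* is a step function $c:I\to\{1,\dots,2^L\}$. Let $N(c)$ be its number of jumps in $(0,T)$. For integrable functions $\varphi_1,\dots,\varphi_{2^L}$, write
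$$\varphi_c(t)=\varphi_{c(t)}(t),\qquad \bar\varphi=2^{-L}\sum_j\int\varphi_j .$$

We use the Hobby–Rice theorem [9]: *for every integrable $\mathbb R^d$-valued function $u$ on a compact interval, there is a $\{\pm1\}$-valued step function $\varepsilon$ with at most $d$ jumps such that $\int\varepsilon u=0$.*

**Lemma 2.** *Let $\varphi_j\in L^1(I,\mathbb R^d)$ and $\psi_j\in L^1(I,\mathbb R)$ for $1\le j\le2^L$. There is a switching rule $c$ such that*
$$\int\varphi_c=\bar\varphi,\qquad \int\psi_c+N(c)\le\bar\psi+2d\,(1-2^{-L}).$$

*Proof.* Subtracting constants, we may assume that $\bar\varphi=0$ and $\bar\psi=0$. Call a family of rules $c_1,\dots,c_k$ *balanced* if $\sum_j\int\varphi_{c_j}=0$. Define its cost by
$$E=\sum_{j=1}^k\Big(\int\psi_{c_j}+N(c_j)\Big).$$
The $2^L$ constant rules form a balanced family of cost $0$. It suffices to show that a balanced family of even size $k$ and cost $E$ yields one of size $k/2$ and cost at most $E/2+d$. The lemma then follows after $L$ steps.

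Place $k/2$ copies of $I$ end to end. On the $j$th copy, consider $\varphi_{c_{2j-1}}-\varphi_{c_{2j}}$. The Hobby–Rice theorem on the long interval gives sign functions $\varepsilon_j$ on $I$ with
$$\sum_jN(\varepsilon_j)\le d,\qquad \sum_j\int\varepsilon_j\,(\varphi_{c_{2j-1}}-\varphi_{c_{2j}})=0. \tag{1}$$
Define
$$(c_j^+,c_j^-)=\begin{cases}(c_{2j-1},c_{2j})&\text{where }\varepsilon_j=1,\\ (c_{2j},c_{2j-1})&\text{where }\varepsilon_j=-1.\end{cases}$$
The two vectors $\sum_j\int\varphi_{c_j^\pm}$ have sum zero because the original family is balanced. Their difference is zero by (1). So both new families are balanced.

At a point where $\varepsilon_j$ does not jump, the pair $c_j^\pm$ has as many jumps as the pair $c_{2j-1},c_{2j}$. At a jump of $\varepsilon_j$ it has at most two. Also $\psi_{c_j^+}+\psi_{c_j^-}=\psi_{c_{2j-1}}+\psi_{c_{2j}}$. The costs of the new families therefore satisfy $E^++E^-\le E+2d$, and we keep the cheaper family. ∎

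**Remark 2.** Take $\psi=0$ and $d\ge1$. Every dyadic convex combination of finitely many vectors $\int\varphi_j$ is then realized with at most $2d-1$ switches. The same holds for arbitrary weights: approximate them by dyadic weights, and pass to a subsequence along which the successive indices are fixed and the switching times converge.

For example, let $\varphi_j$ be a probability density $u_j$ times the $j$th unit vector, $1\le j\le d$. Given weights $\lambda_j\ge0$ of sum $1$, at most $2d-1$ cuts divide $I$ into sets $S_j$ with $\int_{S_j}u_j=\lambda_j$. For this problem, with inequalities $\ge\lambda_j$, Crew, Narayanan and Spirkl [4] obtained $3d-4$ cuts, and $2d-2$ cuts can be necessary [13].

We also use Spencer's theorem [14]: *there is an absolute constant $K_0$ such that any $q$ vectors in $[-1,1]^p$ have a signed sum of maximum norm at most $K_0\sqrt{q\log(e+p/q)}$.* The case $q>p$ follows by adding zero coordinates.

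**Lemma 3.** *Let $a_1,\dots,a_{2^L}\in L^1(I,\mathbb R^p)$.*

(i) *For every $\kappa>0$, some rule $c$ satisfies*
$$\int a_c+\kappa N(c)\mathbf 1\leqq\bar a+2(p-1)\kappa\mathbf 1 .$$

(ii) *Suppose that $\|a_j(t)-a_l(t)\|_\infty\le\rho$ for all $j,l,t$. For every integer $k\ge1$, some rule $c$ with $N(c)\le k-1$ satisfies*
$$\Big\|\int a_c-\bar a\Big\|_\infty\le 2K_0\rho T\sqrt{\frac{\log(e+p/k)}{k}} .$$

*Proof.* (i) Apply Lemma 2 with $d=p-1$, $\varphi_j=(a_j^i-a_j^p)_{i<p}$ and $\psi_j=a_j^p/\kappa$. All coordinates of $\int a_c-\bar a$ then equal one number $S$, and $S+\kappa N(c)\le2(p-1)\kappa$.

(ii) Divide $I$ into $k$ equal cells. Halve the family of constant rules as in Lemma 2, but choose the signs constant on each cell and always keep the family $(c_j^+)$.

When the family has $b$ members, there are $kb/2\ge k$ signs to choose. Each multiplies the integral of a difference over one cell, which has maximum norm at most $\rho T/k$. The mean integral of the family changes by $1/b$ times the signed sum. By Spencer's theorem, this change can be made at most
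$$K_0\rho T\,(2b)^{-1/2}\sqrt{\log(e+p/k)/k}.$$
Finally, $\sum_{b=2,4,8,\dots}(2b)^{-1/2}<2$. ∎

**Lemma 4.** *Let $v\in[0,1]^p$, $x_1,\dots,x_{2^L}\in X$, and $a_j(t)=(f-vg)(t,x_j,\dot x_j)$. For every rule $c$, some $z\in X$ satisfies*
$$A(z,v)\leqq\int a_c+\rho N(c)\mathbf 1 .$$

*Proof.* Let $t_1<\dots<t_N$ be the jumps of $c$, and let $y_0,\dots,y_N$ be the curves selected successively. Choose closed unit intervals $J_l\subset I$ with $t_l\in J_l$. Put $z_0=y_0$, and let $z_l$ join $z_{l-1}$ to $y_l$ across $J_l$, as in (H2).

Outside $\bigcup J_l$, which has measure at most $N$, the curve $z=z_N$ equals $x_{c(t)}(t)$. By (H1), $f^i-v_ig^i$ takes values in $[-v_i\rho,(1-v_i)\rho]$, an interval of length $\rho$. The estimate follows. ∎

## 3. Duality Theorems

We begin with weak duality and the estimates of the gap, from which strong and converse duality follow.

**Theorem 1 (Weak Duality).** *If $x\in X$, $v\in V$ and $\Phi(x)\leqq v$, then $\Phi(x)=v$. Moreover, $-\infty<D(r)\le P(r)$ for every $r$.*

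*Proof.* If $\Phi(x)\ne v$, then $A(x,v)\leqq0$ is nonzero. Hence $\tau^TA(x,v)<0$ for every $\tau>0$, contrary to $v\in V$. Next, $V$ contains every $v\leqq0$, so $D(r)>-\infty$. The inequality $D(r)\le P(r)$ is Lemma 1(i) for a single curve. ∎

**Theorem 2 (Duality Gap).** *Under* (H1) *and* (H2), *the following estimates hold.*

I. $\Gamma\le 2(p-1)\rho/T$.

II. $\Gamma\le C\rho\,H(p,T)$, *where $C$ is an absolute constant.*

III. *If the problem is autonomous, then $\Gamma\le C_n\rho\,p^{1-1/n}/T$, where $C_n$ depends only on $n$.*

*Proof.* Fix $r$ and $s>D(r)$. Take $v$ and $x_j$ from Lemma 1(ii), and define $a_j$ as in Lemma 4. Then $\bar a\leqq0$.

Suppose that some $z\in X$ satisfies $A(z,v)\leqq B\mathbf 1$, where $B\ge0$. Since $\int g^i\ge T$, we obtain $\Phi(z)\leqq v+(B/T)\mathbf 1$, and hence $P(r)\le s+B/T$. It therefore suffices to find $z$ with a suitable $B$ independent of $r$ and $s$.

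I. Lemma 3(i) with $\kappa=\rho$, followed by Lemma 4, gives $B=2(p-1)\rho$.

II. Put $\Lambda=\log(e+pT^{-2/3})\ge1$ and $k=\lceil T^{2/3}\Lambda^{1/3}\rceil$. Then $\log(e+p/k)\le\Lambda$. Lemmas 3(ii) and 4 give
$$\Gamma\le2K_0\rho\sqrt{\Lambda/k}+\rho(k-1)/T\le(2K_0+1)\rho\,(\Lambda/T)^{1/3}.$$
Also $\Gamma\le1$, because $\Phi\leqq\mathbf 1$ and $v\geqq0$. Together with I, this proves II.

III. We rearrange arcs in time and connect them by a short tour, in the spirit of [6]. Below, $C_n$ may change from line to line.

Put $\delta=p^{-1/n}$. Choose a smooth partition of unity $\theta_1,\dots,\theta_K$ on $\Omega$, with $K\le C_np$ and supports of diameter at most $\delta$. Apply Lemma 2 with $d=p+K$, $\psi=0$ and
$$\varphi_j=\Big(a_j,\ \frac d{dt}\theta_1(x_j),\dots,\frac d{dt}\theta_K(x_j)\Big).$$
We obtain at most $2d$ arcs of total duration $T$, on which the total integral of $f-vg$ is $\leqq0$. The total increment of $\theta_k$ along them is $\theta_k(\beta)-\theta_k(\alpha)$.

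Add a segment from $\beta$ to $\alpha$ as one more arc. Let $\alpha_l$ and $\beta_l$ be the initial and final points of all the arcs. Then
$$\sum_l\theta_k(\alpha_l)=\sum_l\theta_k(\beta_l)=:\nu_k\qquad(1\le k\le K).$$
Consequently the matrix
$$\pi_{ll'}=\sum_{k:\,\nu_k>0}\theta_k(\beta_l)\,\theta_k(\alpha_{l'})/\nu_k$$
is doubly stochastic. By Birkhoff's theorem, some permutation $\sigma$ has $\pi_{l\sigma(l)}>0$ for all $l$. This implies $|\beta_l-\alpha_{\sigma(l)}|\le\delta$. Joining these pairs by segments produces at most $2d+1$ closed loops.

There is a closed polygon in $\Omega$ through $\alpha$, of length at most $C_n\delta^{1-n}$, passing within $\delta$ of every point of $\Omega$. To construct it, tour a grid of mesh at most $\delta/\sqrt n$ in a unit cube containing $\Omega$, project the vertices onto $\Omega$, and add the vertex $\alpha$.

Follow this polygon, making a detour of length at most $2\delta$ to traverse each loop, and then go straight to $\beta$. Traverse all added segments at unit speed. The resulting curve contains every original arc once and has duration $T+E$, where $0\le E\le C_np^{1-1/n}$.

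Let $z$ follow this curve until time $T-1$ and then go straight to $\beta$ in unit time. Then $z\in X$. Since $f-vg$ is independent of $t$ and $|f^i-v_ig^i|\le\rho$, we may take $B=2\rho(E+1)$. ∎

**Theorem 3 (Strong and Converse Duality).** *Assume* (H1) *and* (H2), *and let $\varepsilon>\Gamma$. In particular, any $\varepsilon>2(p-1)\rho/T$ is allowed.*

I. *If $x^*$ is efficient for* (FVP), *there is $\tau>0$ such that $(\tau,\Phi(x^*)-\varepsilon\mathbf 1)$ is feasible for* (LD).

II. *If $(\tau,v)$ is efficient for* (LD), *there is $x\in X$ with $\Phi(x)<v+\varepsilon\mathbf 1$. No $y\in X$ satisfies $\Phi(y)\leqq\Phi(x)-\varepsilon\mathbf 1$.*

*Proof.* I. Efficiency gives $P(\Phi(x^*))=0$. Hence $D(\Phi(x^*))>-\varepsilon$.

II. Efficiency gives $D(v)=0$. Hence $P(v)<\varepsilon$. The last assertion follows from Theorem 1. ∎

The same method applies to unbounded integrands with standard growth. We now drop (H1) and (H2).

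**Theorem 4 (Strong Duality for Coercive Problems).** *Suppose that there is no constraint $h$. Let $q,K\ge1$, and assume that $|\alpha|,|\beta|\le K$ and*
$$K^{-1}(|x|^q+|\dot x|^q)-K\le f^i\le K(1+|x|^q+|\dot x|^q),\qquad 1\le g^i\le K .$$
*Let $x^*$ be efficient with $\|\Phi(x^*)\|_\infty\le K$. Then the conclusion of Theorem* 3.I *holds for every $\varepsilon>2(p-1)\kappa/T$, where $\kappa$ depends only on $q$ and $K$.*

*Proof.* Constants $C$ in this proof depend only on $q$ and $K$. Put $v=\Phi(x^*)$. Let $\mu$ be the infimum of $\max_iy_i$ over the convex hull of the vectors $A(x,v)$. These vectors are bounded below, so $\mu$ is finite. Separation gives $\tau\geqq0$ with $\sum\tau_i=1$ and $\tau^TA(x,v)\ge\mu$ on $X$.

Call $x$ *good* if $\tau^TA(x,v)\le\mu+1$. In a convex combination whose coordinates are at most $\mu+\eta$, the curves that are not good have total weight at most $\eta$. Delete them, renormalize, and approximate the weights by dyadic ones. Since $A$ is bounded below, we obtain families of $2^L$ good curves for which
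$$\bar a\leqq(\mu+o(1))\mathbf 1\qquad(\eta\to0), \tag{2}$$
where again $a_j=(f-vg)(t,x_j,\dot x_j)$.

We next bound good curves locally. Fix a good $x$ and $s\in I$. Let $E_k$ be the integral of $|x|^q+|\dot x|^q$ over $I_k=[s-k,s+k]\cap I$. Let $\bar x$ be the affine curve from $\alpha$ to $\beta$. Take a piecewise linear, $1$-Lipschitz cutoff $\zeta$ equal to $1$ on $I_k$ and $0$ outside $I_{k+1}$. Comparing $x$ with $(1-\zeta)x+\zeta\bar x$ gives
$$E_k\le C(E_{k+1}-E_k)+C(k+1).$$
Thus $E_k\le\vartheta(E_{k+1}+k+1)$, where $\vartheta=C/(C+1)<1$. The sequence $E_k$ is eventually constant, so iteration gives $E_1\le C$. It follows also that $\|x\|_\infty\le C$.

Now let a rule $c$ select good curves $y_0,\dots,y_N$, with jumps $t_1<\dots<t_N$. Put $t_0=-\infty$ and $t_{N+1}=\infty$. Let $\zeta_l(t)$ be the length of $[t-\frac12,t+\frac12]\cap[t_l,t_{l+1}]$, and set $z=\sum_l\zeta_ly_l$. We have $\sum\zeta_l=1$ and $\sum|\dot\zeta_l|\le2$, and $z\in X$.

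The curve $z$ agrees with the selected curves outside $U=\bigcup_{l=1}^N[t_l-\frac12,t_l+\frac12]$. Within $U$, each $\zeta_l$ is supported in at most two unit intervals. The local bounds and convexity of $|\cdot|^q$ give
$$\int_{U\cap I}(|z|^q+|\dot z|^q)\le CN .$$
Since $f^i-v_ig^i\ge-C$, we obtain $A(z,v)\leqq\int a_c+\kappa N\mathbf 1$ with $\kappa=\kappa(q,K)$.

Choose $c$ by Lemma 3(i). Efficiency of $x^*$ and (2) give
$$0\le\max_iA_i(z,v)\le\mu+o(1)+2(p-1)\kappa .$$
Hence $\tau^TA(x,v-\varepsilon\mathbf 1)\ge\varepsilon T-2(p-1)\kappa>0$ on $X$. As $A$ is bounded below, we may add a small positive number to each $\tau_i$. ∎

## 4. Sharpness of the Estimates

We show that none of the three estimates in Theorem 2 can be improved in order, and that the constant in the first is exact. All our examples have smooth integrands and convex constraints.

**Lemma 5.** *Let $p\ge2$, and let $X$ satisfy* (H2). *Let $w,b_1,\dots,b_{p-1}$ be smooth functions of $(t,x)$ with values in $[0,1]$ and $\sum b_i\le1$. Put $W(x)=\int w$ and $Y_i(x)=\int b_i$. Assume that*

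(a) *under some convex combination of feasible curves, $W$ and $Y_i$ have means $\bar W$ and $y_i$;*

(b) *every $x\in X$ with all $Y_i(x)>0$ satisfies $W(x)\ge W_0>0$.*

*If $0<\delta<1/5$ and $\rho W_0\le\delta\min_iy_i$, there are smooth $f,g$ satisfying* (H1) *for which*
$$T\Gamma\ge\rho\,[(1-5\delta)W_0-\bar W].$$

*Proof.* Put $g^i=1+(\rho-1)w$ for all $i$, and
$$f^i=(1-2\delta)\rho w+\delta(1-b_i)\quad(i<p),\qquad f^p=(1-2\delta)\rho w+\delta\Big(1+\sum_jb_j\Big).$$
These functions satisfy (H1). Let $r_i=\delta(1-y_i/T)$ for $i<p$, and $r_p=\delta(1+\sum_jy_j/T)$. Then $r\in[0,2\delta]^p$, and
$$A_i(x,r+s\mathbf 1)=k_i(s)W(x)+\delta d_i(x)-sT,$$
where
$$k_i(s)=(1-2\delta)\rho-(r_i+s)(\rho-1),\qquad d_i=y_i-Y_i\ \ (i<p),\qquad d_p=-\sum_{i<p}d_i .$$
For $s\ge0$ we have $k_i(s)\le\rho$, and each $d_i$ has mean zero. Lemma 1(i) gives $D(r)\le\rho\bar W/T$.

Now take $s=(1-5\delta)\rho W_0/T$. Since $y_i\le T$, we have $s\le\delta$, and so $k_i(s)\ge(1-5\delta)\rho$. If some $Y_i(x)=0$, then $A_i\ge\delta y_i-sT\ge0$. Otherwise $W(x)\ge W_0$, and $A_i\ge0$ for any index with $d_i(x)\ge0$. Such an index exists because $\sum_{i=1}^pd_i=0$. Thus $P(r)\ge s$. ∎

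The next lemma is a standard result of Kashin type [10]. We include its short proof.

**Lemma 6.** *For $q\ge1$ and $Q=256q$, there are $w_1,\dots,w_Q\in\{\pm1\}^q$ such that $Q^{-1}\sum_l|\langle w_l,y\rangle|\ge|y|/4$ for all $y\in\mathbb R^q$.*

*Proof.* Choose the $w_l$ independently and uniformly. For $|y|=1$, the variable $\langle w_l,y\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle w_l,y\rangle|\ge1/\sqrt3$. Symmetrization and the contraction principle [11, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{|y|=1}\Big|\frac1Q\sum_l|\langle w_l,y\rangle|-\mathbb E|\langle w_1,y\rangle|\Big|\le\frac4Q\,\mathbb E\Big|\sum_lw_l\Big|\le4\sqrt{q/Q}=\frac14 .$$
Since $1/\sqrt3-1/4>1/4$, some choice has the required property. ∎

**Theorem 5 (Sharpness).** *Let $p\ge2$ and $\rho\ge1$.*

I. $\lim_{T\to\infty}T\,G_\rho(p,T)=2(p-1)\rho$.

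II. *There is an absolute constant $T_0$ such that $G_\rho(p,T)\ge2^{-16}H(p,T)$ for all $T\ge T_0$.*

III. $\liminf_{T\to\infty}T\,G^{\rm aut}_\rho(n,p,T)\ge c_n\rho\,p^{1-1/n}$, *where $c_n>0$ depends only on $n$.*

*Proof.* I. Take $n=1$, $\alpha=\beta=0$, and the constraints $0\le x\le1$, $|\dot x|\le1$. Fix $\eta,\theta\in(0,1/2)$. Choose smooth functions $\chi_0,\chi_1$ with values in $[0,1]$ such that
$$\chi_0(0)=0,\quad\chi_0=1\text{ on }[\eta,\infty),\qquad \chi_1=0\text{ on }(-\infty,1-\eta],\quad\chi_1(1)=1 .$$
Let $T$ be large. Put $s_i=iT/(p-1)$ for $0\le i\le p-1$, and $J_i=[s_i-p,s_i+p]$ for $1\le i\le p-2$.

Choose a smooth $\zeta:I\to[0,1]$ that vanishes on the $J_i$ and equals $1$ at distance at least $1$ from them. Choose smooth $\xi_i:I\to[0,1]$ supported in the middle half of $[s_{i-1},s_i]$ and equal to $1$ on its middle quarter. Set
$$w=\chi_0(x)-\zeta(t)\chi_1(x),\qquad b_i=\xi_i(t)\chi_1(x).$$
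Give weight $1-\theta$ to the zero curve and weight $\theta$ to $\min\{t,1,T-t\}$. Then $\bar W\le2p^2\theta$ and $y_i\ge\theta T/(4p)$.

Suppose that all $Y_i(x)>0$. Then $x$ exceeds $1-\eta$ somewhere in the support of each $\xi_i$. If $x\ge\eta$ throughout some $J_i$, then $W(x)\ge2p$. Otherwise $x$ is below $\eta$ somewhere in each $J_i$, as well as at $0$ and $T$. It then crosses $[\eta,1-\eta]$ at least $2(p-1)$ times. Each crossing takes time at least $1-2\eta$, during which $w=1$.

Thus Lemma 5 applies with $W_0=2(p-1)(1-2\eta)$, for any fixed $\delta$ and all large $T$. Let $T\to\infty$ and then $\delta,\eta,\theta\to0$. This gives the lower bound, and Theorem 2.I gives the upper bound.

II. It suffices to take $\rho=1$. Repeating an objective, together with its coordinate of $r$, changes neither $P(r)$ nor $D(r)$. Hence $G_1(p,T)$ is nondecreasing in $p$. We first show that, for positive integers $k,q$,
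$$G_1(p,T)\ge\min\Big\{\frac{kq}{16T},\frac1{128\sqrt q}\Big\}-\frac1{2T}\qquad\text{if }kq\le T\text{ and }256q\,2^k\le p. \tag{3}$$

Take $n=1$, $\alpha=\beta=0$, and the constraints $|x|\le1$, $|\dot x|\le2$. Divide $I$ into $M=kq$ cells of length $\ell=T/M\ge1$. Let $b_j:I\to[0,1]$ be smooth, supported in the interior of the $j$th cell, with integral $\ell/2$.

With $w_l$ from Lemma 6, consider all vectors
$$u=(\varepsilon_1w_l,\dots,\varepsilon_kw_l)\in\{\pm1\}^M,\qquad \varepsilon\in\{\pm1\}^k,\quad 1\le l\le256q .$$
For each $u$, introduce an objective with denominator integrand $1$ and numerator integrand
$$f^u=\tfrac12(1-x^2)+\tfrac14\Big(1+x\sum_ju_jb_j(t)\Big)\in[0,1].$$
Let $r=\frac14\mathbf 1$. Averaging the two curves $\pm\min\{2t,1,2(T-t)\}$ gives $D(r)\le1/(2T)$.

For feasible $x$, put $z_j=\ell^{-1}\int b_jx$. Split $z$ into $k$ blocks $z^{(1)},\dots,z^{(k)}\in\mathbb R^q$. By Lemma 6,
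$$\max_u\langle u,z\rangle=\max_l\sum_{i=1}^k|\langle w_l,z^{(i)}\rangle|\ge\frac14\sum_{i=1}^k|z^{(i)}|\ge\frac{\|z\|_1}{4\sqrt q}.$$
Consequently
$$\max_u\Big(\Phi_u(x)-\frac14\Big)\ge\frac1{2T}\int(1-x^2)+\frac{\|z\|_1}{16M\sqrt q}. \tag{4}$$

Call a cell *costly* if the integral of $1-x^2$ over it is at least $1/4$. A cell containing a zero of $x$ is costly, because $\int_0^{1/2}(1-4t^2)\,dt=1/3$. On a cell that is not costly, $x$ therefore has constant sign. Using $1-|x|\le1-x^2$, we get $\ell|z_j|\ge\ell/2-1/4$ there, and so $|z_j|\ge1/4$.

If at least half the cells are costly, the first term on the right of (4) is at least $M/(16T)$. Otherwise the second is at least $1/(128\sqrt q)$. This proves (3).

It remains to choose $k$ and $q$. Write $H=H(p,T)$, $R=HT$ and $\Lambda=\log(e+pT^{-2/3})$. By I with $p=2$, there is $T_0$ such that $G_1(p,T)\ge1/T$ for all $T\ge T_0$ and $p\ge2$. This settles the case $R\le2^{15}$.

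For $R>2^{15}$, put
$$q=\big\lfloor\min\{H^{-2},R/512\}\big\rfloor,\qquad k=\max\{1,\lfloor R/(1024q)\rfloor\}.$$
Then $q\ge1$, $q^{-1/2}\ge H$ and $R/2048\le kq\le T$. We check the remaining condition in (3).

If $k=1$, then $256q\,2^k\le R\le p$.

If $k\ge2$, then $q\le R/2048$, which forces $q=\lfloor H^{-2}\rfloor\ge H^{-2}/2$. Hence $k\le H^3T/512\le\Lambda/512$, and in particular $\Lambda\ge1024$. Also $q\le(H^{-2})^{1/3}R^{2/3}=T^{2/3}$. Therefore
$$256q\,2^k\le256\cdot2^{\Lambda/512}\,T^{2/3}\le(e^\Lambda-e)\,T^{2/3}=p .$$

In both cases, (3) gives $G_1(p,T)\ge2^{-15}H-H/(2R)\ge2^{-16}H$.

III. Let $\Omega$ be a cube of diameter $1$. Choose $z_0,\dots,z_{p-1}\in\Omega$ with mutual distances at least $3\eta$, where $\eta=c_n'p^{-1/n}$ and $c_n'>0$. Let $b_i(x)\in[0,1]$ be smooth, supported in the ball of radius $\eta$ about $z_i$, with $b_i(z_i)=1$. Put $w=1-\sum_{i=0}^{p-1}b_i$ and $\alpha=\beta=z_0$.

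For each $i\ge1$, take the curve that moves to $z_i$ in unit time, rests there, and returns in unit time. Give each of these curves weight $\theta\in(0,1/p)$, and give the remaining weight to the constant curve. Then $\bar W\le2p\theta$ and $y_i\ge\theta(T-2)$.

A curve with all $Y_i>0$ visits all $p$ balls. It therefore spends time at least $W_0=(p-1)\eta$ outside them, where $w=1$. The integrands produced by Lemma 5 are independent of $t$. Letting $T\to\infty$ and then $\delta,\theta\to0$ gives
$$\liminf_{T\to\infty}T\,G_\rho^{\rm aut}(n,p,T)\ge\rho(p-1)\eta\ge\tfrac12c_n'\rho\,p^{1-1/n}. \qquad ∎$$
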